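# Navigation Skeletons of Sparse Hyperbolic Disks Are Ultrasmall at Degree Exponent Two but Not Above It

Claude

*Autonomous unpublished manuscript*

## Abstract

A navigation skeleton is a cheapest network on a given set of points in which greedy routing always delivers. Gulyás, Bíró, Kőrösi, Rétvári and Krioukov obtained such networks as Nash equilibria of a game. Here we ask how long delivery takes. We study their minimum-length equilibrium on $N$ random points in a hyperbolic disk of radius $2\ln N+O(1)$, with radial parameter $\alpha\ge1/2$, for which they report the degree exponent $\gamma=2\alpha+1$. For every fixed $\gamma>2$ we prove that two typical nodes are $\Theta(\log N)$ hops apart, so the skeleton is not ultrasmall. Our upper and lower constants are both asymptotic to $2(\gamma-2)$ as $\gamma\downarrow2$. For $\gamma>2$, moreover, random deletion of any fixed fraction of the nodes leaves no giant component. At $\gamma=2$ we identify the route between two typical nodes, up to a number of hops that is bounded in probability. The hop count is asymptotically Gaussian with mean and variance $2\ln\ln N$. The hyperbolic stretch converges to an explicit law of mean 2.

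---

Scale-free networks with degree exponent $2<\gamma<3$ are commonly credited with two properties. They are ultrasmall, with typical distances of order $\log\log N$ [2], and they survive the random loss of most of their nodes [3]. Hyperbolic random graphs [4], in which nearby points of a hyperbolic disk are joined, provably have both [5, 7]. Greedy routing in these graphs, when it succeeds, also takes only $O(\log\log N)$ hops [6].

Gulyás et al. [1] built a different network on the same points. In their Network Navigation Game, each node buys as few links as it can while still being able to forward a message towards every destination. They found that the resulting skeletons are scale-free and clustered, and argued that they are effectively random geometric graphs. Their simulations also showed that stretch and robustness improve as $\gamma$ approaches 2. Does a skeleton then share the two properties above, and is anything special about the value 2?

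Here we show that for $\gamma>2$ the skeleton has neither property. Among the exponents $\gamma\ge2$, ultrasmall distances occur only at $\gamma=2$, and there the routes can be written down almost completely.

Later work on such networks has addressed compulsory links [8], worst-case size and algorithms [9, 10], and variants of the game [11, 12]. We know of no previous asymptotic result on distances or percolation in the equilibria of [1]. The closest results concern spatial scale-free graphs with prescribed connection rules, which can also fail to be ultrasmall [13, 14] or robust [15]. Hirsch [13] also studies a thinning of redundant links and bounds the resulting increase in distances by a logarithmic factor. Those results do not apply to skeletons, whose links solve set cover problems involving all $N$ points.

## 1 Results

**Setting.** Place $N$ independent nodes in a hyperbolic disk of radius $R=2\ln N+O(1)$, with uniform angles and radial density
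$$\rho(r)=\frac{\alpha\sinh\alpha r}{\cosh\alpha R-1}.$$
The parameter $\alpha\ge1/2$ is fixed and $\gamma=2\alpha+1$. Our proofs do not use the interpretation of $\gamma$ as a degree exponent.

Write $d$ for hyperbolic distance. Each node $u$ links to a smallest set of nodes that contains, for every node $x\ne u$, some $v$ with $d(v,x)<d(u,x)$. Among the smallest sets it takes one of least total length. This is the equilibrium selected in [1], and we call it the *skeleton*. We ignore link directions and count reciprocal links once.

Let $s,t$ be two distinct nodes chosen uniformly at random. A path from $s$ to $t$ is *downstream* if each step strictly decreases the hyperbolic distance to $t$. Let $h$ be the number of hops in a shortest path from $s$ to $t$, and $H$ the number in a *longest* downstream path. The greedy route is downstream whether or not it respects link directions, so its hop count lies between $h$ and $H$. We write "whp" for "with probability tending to 1 as $N\to\infty$".

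**A contact rule for equilibrium links.** Draw the nodes in a Poincaré disk of Euclidean radius $\varrho=N/2\pi$, and write $|u-v|$ for Euclidean distance. Give node $v$ the *weight* $w_v=M/\cosh(r_v/2)$, where $M=\cosh(R/2)\asymp N$. Heavier nodes are more central, and
$$\sinh\frac{d(u,v)}2=\frac{M^2}{\varrho}\,\frac{|u-v|}{w_uw_v}.\tag{1}$$
A destination $x$ therefore ranks the nodes $v$ by $|v-x|/w_v$, as in a multiplicatively weighted Voronoi diagram [16]. Imagine a Euclidean disk growing around every node, at a speed equal to its weight. Two nodes can be linked only if their disks touch no later than either is swallowed by another disk.

**Lemma 1.** *If $u$ and $v$ are linked, then every node $z$ with $w_z>w_u$ satisfies*
$$\tau(u,v):=\frac{|u-v|}{w_u+w_v}\ \le\ \frac{|u-z|}{w_z-w_u}.\tag{2}$$

The proof is in Appendix 1. Apart from full navigability, this is the only property of the game that we use.

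**Distances above exponent two.** For $\gamma>2$, a positive fraction of the length scales around a typical node contain a dominant node, which we call a gate. By (2), no link can skip a gate. This forces logarithmically many hops.

**Theorem 1.** *Fix $\gamma>2$. There are constants $0<c_-(\gamma)\le c_+(\gamma)<\infty$ such that whp*
$$c_-(\gamma)\ln N\le h\le H\le c_+(\gamma)\ln N.$$
*One can take*
$$c_-(\gamma)=\frac{2(\gamma-2)}{(\gamma-1)^2}\left(\frac{\gamma-2}{5(\gamma-1)}\right)^{\gamma-2},$$
*and choose $c_+$ so that both $c_\pm(\gamma)/(\gamma-2)$ tend to $2$ as $\gamma\downarrow2$.*

Appendices 2–4 give the proof. In particular, a message that picks an arbitrary downstream link at each step loses only a constant factor against the shortest path. This factor tends to 1 as $\gamma\downarrow2$, which agrees with the trend in Figure 3 of [1].

**The route at exponent two.** List all nodes by increasing hyperbolic distance from a node $o$, starting with $o$. The *records of $o$* are the nodes that are closer to the disk centre than all earlier nodes in the list. At $\gamma=2$, a message climbs the records of its source and descends the records of its destination.

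**Theorem 2.** *Let $\gamma=2$.*

*(a) For every $\delta>0$ there is $r_0$ such that, for large $N$, the following holds with probability at least $1-\delta$. Every downstream path from $s$ to $t$ consists of the records of $s$ with $r>r_0$ in order, then some nodes with $r\le r_0$, then the records of $t$ with $r>r_0$ in reverse order.*

*(b) The difference $H-h$ is bounded in probability, and*
$$\frac{h-2\ln\ln N}{\sqrt{2\ln\ln N}}$$
*converges in distribution to a standard Gaussian.*

*(c) The total hyperbolic length of the greedy route, divided by $d(s,t)$, converges in distribution to $1+(D+D')/2$. Here $D,D'$ are independent copies of the Dickman variable $U_1+U_1U_2+U_1U_2U_3+\cdots$, with the $U_i$ independent and uniform on $[0,1]$.*

The proof is in Appendix 5. The ratio in (c) is the hyperbolic stretch of [4], and its limit law has mean 2. For $\gamma=2$ and $N=5000$, Table 1 of [1] reports an average distance of $3.89$, while $2\ln\ln N\approx4.28$. This is only a rough check, since the theorem does not fix an additive constant.

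**Response to damage.** The same bottlenecks make the skeleton fragile, as we show in Appendix 6.

**Theorem 3.** *(a) Let $\gamma>2$, fix $k$, and delete the $k$ most central nodes. Then $s$ and $t$ remain connected with probability at most $2\cdot10^{\gamma-1}/(k+1)+o(1)$.*

*(b) Let $\gamma>2$ and delete each node independently with a fixed probability $f>0$. Then whp the largest remaining component has $o(N)$ nodes.*

*(c) Let $\gamma\ge2$ and delete each link independently with a fixed probability $f>0$. Then whp no downstream path from $s$ to $t$ survives. If instead $\gamma=2$ and $f=b/\ln\ln N$ with $b$ fixed, the probability that greedy routing delivers tends to $e^{-2b}$.*

## 2 Discussion

For $2<\gamma<3$, the skeleton and the hyperbolic random graph live on the same points, yet their typical distances are of orders $\log N$ and $\log\log N$. Only the random graph keeps a giant component under random node failures. The approximation of skeletons by random geometric graphs in [1] therefore does not extend to these global properties. The preference for $\gamma=2$ seen there has a sharp counterpart, because the order of the delivery time changes at exactly this value.

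All three theorems hold for any fully navigable network on these points that satisfies (2). Appendix 1 shows that this includes the hyperbolic Delaunay graph. It also includes the networks obtained when each node covers all destinations at least total price, for any positive price that increases strictly with link length.

We have not proved that $h/\ln N$ converges for a fixed $\gamma>2$, and our bounds are far apart unless $\gamma$ is very close to 2. We treat typical pairs, and make no claim about the diameter. Equilibria that minimise the number of links but break ties without regard to length need not satisfy (2), and are not covered.

## 3 Methods

**Notation.** Put $\beta=2\alpha=\gamma-1$ and $\varepsilon=\gamma-2$. Relative to a reference node $o\in\{s,t\}$, write
$$y_v=|v-o|/w_v.$$
For $o=t$, the value $y_v$ decreases along every downstream path.

Project the nodes radially onto the boundary circle, which has length $N$. Let $a(u,v)$ be the length of the shorter arc between two projections. The corresponding chord has length $2\varrho\sin(\pi a/N)\in[2a/\pi,a]$. Node $v$ lies at depth
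$$\Delta_v=\varrho\,(1-\tanh(r_v/2))\le\varrho\, w_v^2/M^2=O(w_v^2/N)$$
below the boundary. The distance $|u-v|$ differs from the chord length by at most $\Delta_u+\Delta_v$. By the law of cosines, it is also at least the chord length times $\sqrt{(1-\Delta_u/\varrho)(1-\Delta_v/\varrho)}$.

If $\cosh(r/2)=M/x$, then $\mathbb P(w>x)=\sinh^2(\alpha r/2)/\sinh^2(\alpha R/2)$. Hence
$$\mathbb P(w>x)=O(x^{-\beta})\ \text{ for all }x\ge1,\qquad \mathbb P(w>x)=(1+o(1))\,x^{-\beta}\ \text{ for }1\le x=o(N).\tag{3}$$

**Standard tools.** We use the ergodic theorem and the following facts.

- If independent, identically distributed points each fall in a region with probability $q$, those that do can be coupled to a Poisson process of the same mean measure, with failure probability at most $q$ [20].
- The expected number of tuples of distinct Poisson points with a given property is the integral, against the product intensity, of the probability that the tuple has the property when added to the process. This is the Mecke formula [19].
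- If $J_n$ counts the lower records among $n$ independent uniform variables on $[0,1]$, then $(J_n-\ln n)/\sqrt{\ln n}$ is asymptotically standard Gaussian [17]. The successive record values are distributed as $U_1,U_1U_2,\dots$

Records lead to the Dickman law in a similar way in minimal directed spanning trees [18].

## Appendix 1 - The contact rule and gates

*Proof of Lemma 1.* Suppose that $z$ violates (2). Then $z\ne u,v$. For any point $x$, put $y=\max(|x-u|/w_u,\,|x-v|/w_v)$. The triangle inequality gives $y\ge\tau(u,v)$, so
$$|x-z|\le|x-u|+|u-z|<w_uy+(w_z-w_u)y=w_zy.$$
By (1), this says that
$$d(x,z)<\max\{d(x,u),d(x,v)\}\quad\text{for every }x.\tag{4}$$
Let $p\in\{u,v\}$ be a node that bought the link, and $q$ the other end. By (4), every destination closer to $q$ than to $p$ is also closer to $z$ than to $p$. Taking $x=p$ gives $d(p,z)<d(p,q)$. So $p$ can replace $q$ by $z$ and obtain a smaller or shorter cover, a contradiction. ∎

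The same exchange lowers any positive, strictly increasing link price. Also, (4) rules out a common point of the Voronoi cells of $u$ and $v$, so Delaunay links satisfy (2). The Delaunay graph is navigable because the geodesic from $u$ to a destination leaves the cell of $u$ into the cell of a node closer to that destination.

For $0<\kappa\le1/5$, call $z\ne o$ a *$\kappa$-gate* of $o$ if every node $v\ne z$ with $w_v>\kappa w_z$ has $y_v\ge y_z/(1-4\kappa)$.

**Lemma 2.** *Let $z_1,\dots,z_g$ be gates of $o$ in increasing order of weight, with parameters $\kappa_1,\dots,\kappa_g$. Let $Q_i$ be the closed Euclidean ball of radius $|z_i-o|$ about $o$, and let $Q_0=\{o\}$. These balls increase with $i$, and every link with one end in $Q_{i-1}$ has its other end in $Q_i$.*

*Proof.* Write $z=z_i$, $\kappa=\kappa_i$ and $\ell=|z-o|$. If $i\ge2$, the gate property of $z_{i-1}$ gives $y_{z_{i-1}}<y_z$, and that of $z$ then gives $w_{z_{i-1}}\le\kappa w_z$. So $Q_{i-1}$ has radius at most $\kappa\ell$.

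Take nodes $u\in Q_{i-1}$ and $v\notin Q_i$. We have $w_u\le\kappa w_z$, since otherwise $y_u<y_z$. Moreover $\kappa w_z\le\kappa|v-o|/y_z$. Since $\kappa\le1-4\kappa$, we get $w_v\le(1-4\kappa)|v-o|/y_z$ whether or not $w_v>\kappa w_z$. Therefore
$$\tau(u,v)\ge\frac{1-\kappa}{1-3\kappa}\,y_z>\frac{1+\kappa}{1-\kappa}\,y_z\ge\frac{|u-z|}{w_z-w_u},$$
and $u,v$ are not linked. ∎

Consequently, if $s$ has $g$ gates and $t$ has $g'$ gates, each at distance less than $|s-t|/2$ from its reference node, then
$$h\ge g+g'.\tag{5}$$

## Appendix 2 - The lower bound for $\gamma>2$

### The limit process

Whp all weights are at most $N^{1/\beta}\ln N$, both $w_s$ and $w_t$ are below $\sqrt{\ln N}$, and $a(s,t)\ge N/\sqrt{\ln N}$. Since $\mathbb Ew=O(1)$, a union bound shows that whp $a(v,o)\ge w_v/\ln N$ for all $v\ne o$. On these events all depths are $o(N)$, and $\Delta_v+\Delta_o=o(a(v,o))$ uniformly. Thus, for all nodes $u,v$,
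$$|u-v|\ge\tfrac12a(u,v),\qquad|v-o|\le\tfrac32a(v,o).\tag{6}$$
Also $|v-o|=(1+o(1))\,a(v,o)$ whenever $a(v,o)\le N/\sqrt{\ln N}$.

Let $\Pi$ be the Poisson process of points $(\xi,w)\in\mathbb R\times(0,\infty)$ with intensity $\beta w^{-\beta-1}d\xi\,dw$, and put $y=|\xi|/w$ for its points. By (3), changing the weights by factors that are whp uniformly $1+o(1)$ gives them the exact tail $x^{-\beta}$. Take $\xi$ to be the signed arc position relative to $o$. By Poisson approximation, the nodes of weight at least $\sqrt{\ln N}$ then coincide whp with the points of $\Pi$ in that weight range with $|\xi|\le N/2$.

Put $Y_v=a(v,o)/w_v^\beta$. In the coordinates $(Y,\ln w)$, the process $\Pi$ has constant intensity $2\beta$, and it is mixing under shifts of $\ln w$. A shift-invariant rule for selecting points therefore has a *rate* $\iota$, the expected number selected per unit of $\ln w$. Call the weights in $[\ln N,\ N^{1/\beta}/\ln N]$ the *bulk*. If $\iota<\infty$, the ergodic theorem shows that the number of selected bulk points is whp
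$$(\iota/\beta+o(1))\ln N.\tag{7}$$

We must check that remote points do not affect comparisons between values of $y$. A bulk node with $Y=O(1)$ has $y=O(N^{\varepsilon/\beta}(\ln N)^{-\varepsilon})$. The expected number of points of $\Pi$ with $|\xi|>X$ and $y\le y_0$ is $2y_0^\beta X^{-\varepsilon}/\varepsilon$. This tends to 0 for $X=N/\sqrt{\ln N}$ and $y_0$ of the order just given.

Hence passing between the nodes and $\Pi$ changes the constants in the inequalities below only by factors $1+o(1)$. To absorb these factors, we perturb each constant by a fixed amount in the safe direction, apply (7), and let the perturbation tend to zero. All our rate bounds are continuous in these constants, and we do not mention this step again.

### Counting gates

The expected number of points of $\Pi$ with weight above $W$ and $y<y_0$ is
$$\frac{2\beta}{\varepsilon}\,y_0W^{-\varepsilon}.\tag{8}$$
So the points $v$ for which no other point has weight above $kw_v$ and $y<by_v$ have rate
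$$\int_0^\infty2\beta\exp\Big(-\frac{2\beta}\varepsilon\,bk^{-\varepsilon}Y\Big)\,dY=\frac{\varepsilon k^\varepsilon}{b}.\tag{9}$$
Take $\kappa=\varepsilon/(5\beta)$. Then $\kappa$-gates have rate $\varepsilon\kappa^\varepsilon(1-4\kappa)>\varepsilon\kappa^\varepsilon/\beta$. The strict inequality persists if we count only gates with $Y\le T$, for a large constant $T$. Such gates in the bulk lie within $O(N/\ln N)=o(|s-t|)$ of $o$. Applying (7) at both $s$ and $t$, and then (5), gives $h\ge2\varepsilon\kappa^\varepsilon\beta^{-2}\ln N=c_-(\gamma)\ln N$ whp. ∎

## Appendix 3 - The upper bound for $\gamma>2$

A link *passes over* $z$ if the projection of $z$ lies on the closed shorter arc between the projections of its ends.

**Lemma 3.** *Whp, every link that passes over a node $z$ has an end of weight at least $w_z/10$.*

*Proof.* Suppose that $uv$ passes over $z$ and $w_u\le w_v<w_z/10$. Put $a=a(u,v)$. Then $|u-z|\le a+2\Delta_z$, so (2) and (6) give
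$$a\le\frac{5w_v}{w_z}(a+2\Delta_z)\le\frac a2+\frac{10w_v\Delta_z}{w_z}.$$
Thus $a\le b:=Cw_vw_z/N$ for a constant $C$, and both $u$ and $v$ are within arc distance $b$ of $z$.

Let $\delta=\min(\varepsilon,1)/2$. Given $w_v$ and $w_z$, the probability that $v$ and some third node are both this close to $z$ is at most $(2b/N)\min(1,2b)\le(2b)^{1+\delta}/N$. By (3), $\mathbb Ew^{1+\delta}=O(1)$. Summing over the pairs $(v,z)$ gives $O(N^{-\delta})$. ∎

From now on assume (6) and the conclusion of Lemma 3. Given $o$ and $\ell,W>0$, call a node $p$ *small* if
$$w_p\le15W\,(1+a(p,o)/\ell).$$

**Lemma 4.** *Let $z^-,z^+$ have weight at least $1000W$ and lie on opposite sides of $o$, within arc distance $2\ell$ of it. Let $I$ be the open arc between their projections that contains the projection of $o$. No link joins a small node projecting into $I$ to a small node projecting outside $I$.*

*Proof.* Suppose that $q$ is the inner end and $p$ the outer end of such a link. It passes over some $z\in\{z^-,z^+\}$. Since $w_q\le45W$, Lemma 3 gives $w_p\ge100W$. As $p$ is small, $a:=a(p,o)\ge4\ell$. Hence $|p-q|\ge a/4$ and $w_p+w_q\le30Wa/\ell$. It follows that
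$$\tau(q,p)\ge\frac{\ell}{120W}>\frac{6\ell}{955W}\ge\frac{|q-z|}{w_z-w_q},$$
contradicting (2). ∎

For a node $v$ with $\ell=a(v,o)$, consider the arcs at signed positions $\pm(\ell/2,\ell)$ from $o$, and also $\pm(\ell,2\ell)$ if $2\ell\le N/2$. Call $v$ *exposed* for $o$ if one of these arcs carries no node of weight at least $1000w_v$.

**Lemma 5.** *Every interior node $v$ of a downstream path from $s$ to $t$ is exposed for $s$ or for $t$.*

*Proof.* Suppose not, and put $W=w_v$. By (6), each node $p$ on the path from $s$ up to $v$ has
$$w_p\le3W\,a(p,t)/a(v,t).$$

If $a(v,t)\le a(s,t)/4$, take $o=t$ and $\ell=a(v,t)$. All these nodes $p$ are small. Choose $z^\pm$ over the arcs $\pm(\ell,2\ell)$. Then $v$ projects into $I$ and $s$ does not, contradicting Lemma 4.

Otherwise take $o=s$ and $\ell=a(v,s)$, so that $\ell\le5a(v,t)$. From $a(p,t)\le a(s,t)+a(p,s)$ we get $w_p\le3W(4+5a(p,s)/\ell)$. Again all these nodes are small. Choose $z^\pm$ over the arcs $\pm(\ell/2,\ell)$. Now $s$ projects into $I$ and $v$ does not, which is the same contradiction. ∎

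In $\Pi$, a point with coordinate $Y$ is exposed with probability at most
$$4\exp\big(-Y/(2\cdot1000^\beta)\big).\tag{10}$$
So exposed points have finite rate, and by (7) whp $O(\ln N)$ bulk nodes are exposed.

For the other weights we work directly with the $N$ nodes. Given $w_v\le N^{1/\beta}\ln N$, integration over the angle of $v$ shows that it is exposed with probability $O(w_v^\beta/N)$. By (3), the weight ranges $[1,\ln N]$ and $[N^{1/\beta}/\ln N,\ N^{1/\beta}\ln N]$ contribute $O(\ln\ln N)$ exposed nodes in expectation, hence $o(\ln N)$ whp. Lemma 5 now gives $H\le C(\gamma)\ln N$ whp. ∎

## Appendix 4 - The sharp constant as $\gamma\downarrow2$

Let $\varepsilon$ be small and fixed, and put $\lambda=\ln^2(1/\varepsilon)$. In statements about rates, $o(\cdot)$ refers to $\varepsilon\to0$. Call a bulk node $v$ *regular* for $o$ if

- $\varepsilon^{3/2}\le Y_v\le\lambda$, and
- some node $z$ has $w_z\ge\varepsilon^{-2}w_v$ and $y_z\le\lambda\varepsilon w_v^\varepsilon$.

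By (8) and (10), the points that are exposed but not regular have rate at most
$$2\beta\varepsilon^{3/2}+O(e^{-c\lambda})+2\beta\lambda\exp(-2\beta\lambda\varepsilon^{2\varepsilon})=o(\varepsilon),\tag{11}$$
where $c>0$ is an absolute constant. Applying (2) to a regular node $v$ and its $z$ shows that every link $uv$ satisfies
$$\tau(u,v)\le\frac{y_z+\varepsilon^2y_v}{1-\varepsilon^2}\le2\lambda\varepsilon w_v^\varepsilon.\tag{12}$$

Nodes regular for $t$ have $|v-t|/w_v=O(N^{\varepsilon/\beta})$. Nodes regular for $s$ have $|v-t|\sim|s-t|$, so for them this ratio is at least of order $N^{\varepsilon/\beta}\sqrt{\ln N}$. On a downstream path, all nodes regular for $s$ therefore precede all nodes regular for $t$.

Consider a downstream step $u\to v$ whose ends are both regular for $o$. If $o=s$, then $w_v\ge w_u/2$, because $|u-t|\sim|v-t|$. If $o=t$, then $y_v<y_u$, and so
$$|u-v|\ge(w_u-w_v)\,y_v.\tag{13}$$
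Call the step *long* if the two weights differ by a factor of at least $\varepsilon^{-3}$, and *short* otherwise.

### Long steps

Let $p$ be the lighter end of a long step. If $p=u$, the bounds on $Y$ give $|u-o|\le3\lambda\varepsilon^{3/2}|v-o|\le\varepsilon|v-o|$. If $p=v$, then $o=t$ and (13) applies. In both cases
$$w_p\le w_v,\qquad|p-o|\le|v-o|,\qquad\tau(u,v)\ge\frac{1-\varepsilon}{1+\varepsilon}\,y_v.$$
For any $z$ with $w_z\ge w_v/\varepsilon$, rule (2) at $p$ gives $\tau(u,v)\le(y_z+\varepsilon y_v)/(1-\varepsilon)$. Thus every such $z$ has $y_z\ge(1-4\varepsilon)y_v$.

Call a node $v$ with this property a *near-record*. By (9), near-records have rate $\varepsilon^{1-\varepsilon}/(1-4\varepsilon)=(1+o(1))\varepsilon$. By the second regularity condition, a regular near-record has $Y_v\le3\lambda\varepsilon$.

### Short steps

If $w_v\ge w_u/2$, then (12) and (6) give $a(v,u)\le12\lambda\varepsilon w_v^\beta$. Otherwise $o=t$ and (13) gives $\tau(u,v)\ge y_v/3$, so $a(v,o)\le12\lambda\varepsilon w_v^\beta$.

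Call $v$ a *follower* of $u$ if one of these two inequalities holds and the weights differ by a factor less than $\varepsilon^{-3}$. In $\Pi$, the expected number of followers of any given point is at most
$$q=48\beta\lambda\varepsilon\cdot6\ln(1/\varepsilon).$$

### The count

Take any downstream path. Discard each node that is regular for neither endpoint, together with the next two nodes. Also discard the first two nodes regular for $t$. By Lemma 5, (11) and the bound on exposed nodes outside the bulk, whp at most $o(\varepsilon)\ln N$ nodes are discarded, uniformly over all paths.

Each remaining node $v$ is regular for the same endpoint as its two predecessors. There are three cases.

1. The last step is long. Then $v$ is a near-record.
2. The last step is short and the previous one is long. Then $v$ follows a node with $Y\le3\lambda\varepsilon$.
3. Both steps are short. Then $v$ follows a follower of a node with $Y\le\lambda$.

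By the Mecke formula, the pairs in case 2 have rate at most $6\beta\lambda\varepsilon q$, and the triples in case 3 have rate at most $2\beta\lambda q^2$. Both are $o(\varepsilon)$. Applying (7) at both endpoints gives $H\le(2\varepsilon+o(\varepsilon))\ln N$ whp. Since also $c_-(\gamma)\sim2\varepsilon$, Theorem 1 follows. ∎

## Appendix 5 - Exponent two

### Forced steps

Fix $o$ and $0<\kappa\le1/10$. Call a pair of nodes $(c,c')$, with $y'=y_{c'}$, a *clean step* if

1. $w_c\le\kappa w_{c'}$ and $y_c\le(1-10\kappa)y'$;
2. every node $v\ne c,c'$ with $w_v>\kappa w_c$ has $y_v>(1+10\kappa)y'$, and has $y_v>10y'$ if also $w_v<w_c/\kappa$.

In this case $c'$ is a $\kappa$-gate, because $(1+10\kappa)(1-4\kappa)\ge1$.

**Lemma 6.** *Let $(c,c')$ be clean. If $o=t$, a downstream path at $c'$ moves next to $c$. If $o=s$ and $|s-t|>5w_cy'$, a downstream path at $c$ moves next to $c'$.*

*Proof.* Let $v$ be the next node.

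Suppose that $o=t$ and $v\ne c$. Since $y_v<y'$, condition 2 gives $w_v\le\kappa w_c$. Then
$$\tau(v,c')\ge\frac{1-\kappa}{1+\kappa}\,y'>\frac{1-9\kappa}{1-\kappa}\,y'\ge\frac{|v-c|}{w_c-w_v},$$
contradicting (2).

Now let $o=s$, and put $\theta=(1+\kappa)/(1-\kappa)\le11/9$. Rule (2) at $c$, with $z=c'$, gives $|v-c|\le\theta y'(w_c+w_v)$. If $w_v\le w_c/2$, a downstream step needs $|v-t|<|c-t|/2$. This implies $|c-t|<2|v-c|$ and hence $|s-t|\le(3\theta+1)w_cy'<5w_cy'$, which is excluded. So $w_v>w_c/2$, and
$$y_v\le\theta y'(1+2w_c/w_v)<10y'.$$
If $v\ne c'$, condition 2 forces $w_v\ge w_c/\kappa$. But then $y_v\le\theta(1+2\kappa)y'\le(1+10\kappa)y'$, contradicting condition 2. ∎

### Records form clean steps

Let $L=\ln N$, and let $\eta>0$ be a small constant. Call an event *likely* if the upper limit, as $N\to\infty$, of its failure probability tends to 0 as $\eta\to0$. Put
$$\hat y_v=a(v,o)/w_v,\qquad m_v=\ln(N/w_v).$$
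For $\gamma=2$, the weight density is exactly $\frac M{M-1}w^{-2}$ on $[1,M]$. So on any bounded range of $\hat y$, the nodes other than $s,t$ coincide whp with a Poisson process of intensity $2\,d\hat y\,dm$ on the region
$$\max\{\ln2\hat y,\ \ln(N/M)\}\le m\le L.$$

Whp $\Delta_o\le\varrho/5$, and then $y_v\ge\hat y_v/4$ for every $v$. If $\hat y_v\le1$, the arc $a(v,o)$ exceeds its chord by $O(w_v^2/N)$, so the depth estimates give $|y_v-\hat y_v|=O(w_o^2e^{-m_v})$.

The following events are likely:

- $w_o\le\eta^{-1/4}$ and $a(s,t)>2\eta N$;
- every node $v\ne o$ with $\hat y_v\le100\eta$ has $m_v>3\ln(1/\hat y_v)$.

For the second, the excluded region has area $O(\eta\ln(1/\eta))$. On these events, nodes with $\hat y\le100\eta$ have $y=\hat y\,(1+O(\hat y))$, and all others have $y>25\eta$. At the cost of another region of area $O(\eta\ln(1/\eta))$, we may treat the former nodes as a Poisson process on the rectangle $[0,100\eta]\times[0,L]$.

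List the nodes with $0<\hat y\le\eta$ by increasing $\hat y$. Let $c_1,\dots,c_J$ be those heavier than all their predecessors, and put $c_0=o$.

**Lemma 7.** *It is likely that every pair $(c_{i-1},c_i)$ is clean, with $\kappa_i=\sqrt{\hat y_{c_i}}$.*

*Proof.* By the error bounds above, it suffices to verify the conditions with $\hat y$ in place of $y$ and $20$ in place of $10$.

For $i=1$, the value $\hat y_{c_1}$ is of order $1/L$ in probability. The number of nodes with $\hat y\le20\hat y_{c_1}$ is bounded in probability, and their $m$-values are uniform on $[0,L]$. So whp they are all heavier than $w_o/\kappa_1$. As $\kappa_1\to0$, whp none but $c_1$ has $\hat y\le(1+20\kappa_1)\hat y_{c_1}$.

For the later steps, index a pair $(c,c')$ of consecutive records by $x=\hat y_{c'}$ and $m=m_c$. The rectangle $[0,x]\times[0,m]$ contains no other point. By the Mecke formula, such pairs have intensity
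$$4xm\,e^{-2xm}\,dx\,dm.$$
Given $x$ and $m$, the ratios $\hat y_c/x$ and $m_{c'}/m$ are uniform on $[0,1]$, and the other points are Poisson outside that rectangle.

Put $\kappa=\sqrt x$. Condition 1 fails with probability at most $20\kappa+\ln(1/\kappa)/m$. Condition 2 requires a further region of area at most $20\kappa xm+40x\ln(1/\kappa)$ to be empty. Integrating over $m>0$, the expected number of failures is
$$O\Big(\int_0^\eta\big(x^{-1/2}+\ln(1/x)\big)\,dx\Big)=O(\sqrt\eta).$$
Finally, $o$ itself does not violate condition 2 for $i\ge2$, since $w_o\le\kappa_1w_{c_1}\le\kappa_iw_{c_{i-1}}$. ∎

By cleanness, $c_0,\dots,c_J$ are exactly the first $J+1$ records of $o$ as defined in Section 1. Their weights are at most $\eta^3N$ and their $y$-values at most $2\eta$, whereas $|s-t|>\eta N/2$. So Lemma 6 and (5) apply. Write $J_s,J_t$ for the two values of $J$. Every downstream path starts with the whole chain of $s$, and
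$$h\ge J_s+J_t.\tag{14}$$

### Joining the chain of the destination

In this subsection $y$ and $\hat y$ refer to $o=t$.

**Lemma 8.** *Suppose that a downstream path visits a node with weight at least $W$ and $y\le K$. Let $\mu\le1/3$. Assume that $w_t\le\mu W$ and that no node with $y\le K$ has weight in $(\mu W,W)$. Let $u$ be the last node before the path next drops below weight $W$. Then $y_u\le y_z+6\mu K$ for every node $z$ with $w_z\ge W$.*

*Proof.* We may assume $y_z\le K$ and $y_u\ge\mu K$. The node $v$ after $u$ has $w_v\le\mu W$ and $|v-t|\le\mu WK$. Rule (2) at $v$ gives
$$\frac{y_u-\mu K}{1+\mu}\le\tau(v,u)\le\frac{y_z+\mu K}{1-\mu}.$$
Now use $(1+\mu)/(1-\mu)\le1+3\mu$. ∎

Put $B=\eta^{-2}$. It is likely that the last nodes of both chains have $m\le B$. The last node of the chain of $s$ then has $y\le e^B$. Starting from this node, we apply Lemma 8 twice.

First take $K=e^B$ and $\mu=\eta/(6K)$. The $m$-values of the nodes with $\hat y\le4K$ form a Poisson process of intensity at most $8K$. For a large enough constant $B_1$, it is likely that they miss an interval of length $\ln(1/\mu)$ inside $[B,B_1]$. Use this gap, with $z$ the last node of the chain of $t$. The path reaches a node with $m\le B_1$ and $y\le3\eta$.

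Next take $K=3\eta$ and $\mu=B_2^{-4}$, where $B_2\ge B_1$ is a large constant. The range $[B_2,2B_2]$ contains $\lfloor B_2/(4\ln B_2)\rfloor$ disjoint intervals of length $\ln(1/\mu)$. Independently, each is missed by the nodes with $\hat y\le12\eta$ with probability $B_2^{-96\eta}$. For $\eta<1/200$ and $B_2$ large, it is likely that one is missed. It is also likely that no node has both $m\le2B_2$ and $\hat y\le B_2^{-2}$.

Let $W$ be the upper weight of this second gap, and let $(c,c')$ be the step in the chain of $t$ with $w_c<W\le w_{c'}$. Its parameter satisfies $\kappa y_{c'}\ge B_2^{-3}/2$. Lemma 8 with $z=c'$ gives a path node $u$ with $w_u>w_c$ and
$$y_u\le y_{c'}+18\eta B_2^{-4}\le(1+10\kappa)\,y_{c'}.$$
Cleanness forces $u=c'$. By Lemma 6, the path then descends the chain to $t$.

### Proof of Theorem 2

From the end of the chain of $s$ until $c'$, every path node has $m\le2B_2$. As $M\asymp N$, these nodes have $r\le r_0$ for a constant $r_0=r_0(\eta)$. Taking $\eta$ small proves (a).

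The number $Z$ of nodes with $r\le r_0$ has bounded mean. By (14),
$$J_s+J_t\le h\le H\le J_s+J_t+Z+1,$$
so $H-h$ is bounded in probability. Each $J$ counts the records among $(2\eta+o(1))L$ independent uniform values. When $a(s,t)>2\eta N$, the two lists come from disjoint parts of the disk, so their Poisson approximations are independent. The central limit theorem for records, followed by $\eta\to0$, proves (b).

For (c), cleanness gives $|c_{i+1}-c_i|\asymp w_{c_{i+1}}y_{c_{i+1}}$. Hence, by (1),
$$\sinh\big(d(c_i,c_{i+1})/2\big)\asymp y_{c_{i+1}}e^{m_{c_i}}.$$
Whp $y_{c_1}\ge L^{-2}$ and $J=O(\ln L)$. So each chain link has length $2m_{c_i}+O(\ln L)$, and the errors sum to $o(L)$. Now $m_{c_0}/L\to1$, the later ratios $m_{c_i}/L$ are the first record values $U_1,U_1U_2,\dots$, and $J\to\infty$ in probability. The two chain lengths, divided by $L$, therefore converge to $2(1+D)$ and $2(1+D')$.

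The route differs from the two chains only in links between nodes with $r\le r_0$. The total length of these links is bounded in probability. Finally, (1) gives $d(s,t)/L\to4$ in probability. Letting $\eta\to0$ proves (c). ∎

## Appendix 6 - Damage

**Proof of Theorem 3(a).** Let $w^*$ be the $(k+1)$-st largest weight, and let $j$ be the number of nodes heavier than $10w^*$. By Lemma 3, whp no surviving link passes over any of these $j$ nodes. Angles are independent of weights, so given $j$, the nodes $s,t$ project into the same one of the resulting arcs with probability at most $2/(j+1)+o(1)$.

By (3), $j$ converges in distribution to a binomial variable with parameters $k$ and $10^{-\beta}$. For this variable, $\mathbb E[1/(j+1)]\le10^\beta/(k+1)$. ∎

**Proof of Theorem 3(b).** Take $o=s$ and $\ell=W^\beta$. Let $E_W$ be the event that each of the arcs $\pm(\ell,2\ell)$ carries a point of $\Pi$ of weight at least $1000W$, and that all points other than these two are small. The expected number of points that are not small is
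$$2\int_0^\infty\big(15(1+x)\big)^{-\beta}dx,$$
which is finite because $\beta>1$. So $E_W$ has positive probability, independent of $W$.

By the ergodic theorem, the number of values $W=100^i\in[\ln N,N^{1/(2\beta)}]$ for which $E_W$ holds tends to infinity in probability. This transfers to the nodes, since those lighter than $\sqrt{\ln N}$ are automatically small. Different values of $i$ give disjoint pairs, so whp both nodes of some pair are deleted. Lemma 4 then confines the component of $s$ to an arc of length $O(\sqrt N)$, which whp excludes $t$.

Thus the expected fraction of connected pairs tends to 0, and the largest component has $o(N)$ nodes whp. ∎

**Proof of Theorem 3(c).** Let $\gamma>2$. Whp $s$ has $g\ge c\ln N$ gates whose balls $Q_i$ exclude $t$, and at most $C\ln N$ nodes are exposed for $s$ or $t$. Put $S_i=Q_i\setminus Q_{i-1}$. By Lemmas 2 and 5, for each $1\le i<g$, every downstream path uses a link between an exposed node of $S_i$ and an exposed node of $S_{i+1}$.

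These sets of links are disjoint. For some constant $k$, at least half of the sets $S_i\cup S_{i+1}$ contain at most $k$ exposed nodes. A downstream path therefore survives with probability at most
$$(1-f^{k^2})^{(g-1)/2}\to0.$$

Let $\gamma=2$. By Theorem 2, whp all downstream paths share $(2+o(1))\ln\ln N$ links, and the original greedy route has $(2+o(1))\ln\ln N$ links in total. If a shared link fails, no downstream path survives. If the original greedy route stays intact, greedy routing still follows it. The probability of delivery and the probability that a downstream path survives are therefore both
$$(1-f)^{(2+o(1))\ln\ln N}+o(1).$$
This tends to 0 for fixed $f>0$, and to $e^{-2b}$ for $f=b/\ln\ln N$. ∎

## References

1. A. Gulyás, J. J. Bíró, A. Kőrösi, G. Rétvári, D. Krioukov. Navigable networks as Nash equilibria of navigation games. *Nat. Commun.* 6, 7651 (2015). arXiv:1412.7229.
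2. R. Cohen, S. Havlin. Scale-free networks are ultrasmall. *Phys. Rev. Lett.* 90, 058701 (2003).
3. R. Cohen, K. Erez, D. ben-Avraham, S. Havlin. Resilience of the Internet to random breakdowns. *Phys. Rev. Lett.* 85, 4626 (2000).
4. D. Krioukov, F. Papadopoulos, M. Kitsak, A. Vahdat, M. Boguñá. Hyperbolic geometry of complex networks. *Phys. Rev. E* 82, 036106 (2010).
5. M. A. Abdullah, M. Bode, N. Fountoulakis. Typical distances in a geometric model for complex networks. arXiv:1506.07811.
6. K. Bringmann, R. Keusch, J. Lengler, Y. Maus, A. R. Molla. Greedy routing and the algorithmic small-world phenomenon. arXiv:1612.05539.
7. M. Bode, N. Fountoulakis, T. Müller. On the largest component of a hyperbolic model of complex networks. *Electron. J. Combin.* 22 (2015).
8. Z. Heszberger, J. Bíró, A. Gulyás. The skeleton of hyperbolic graphs for greedy navigation. *Proc. CSCI* (2019).
9. H. Diwan, J. Gou, C. Musco, C. Musco, T. Suel. Navigable graphs for high-dimensional nearest neighbor search: constructions and limits. arXiv:2405.18680.
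10. A. Conway et al. Efficiently constructing sparse navigable graphs. arXiv:2507.13296.
11. J. Berger, T. Friedrich, P. Lenzner, P. Machaira, J. Ruff. Strategic network creation for enabling greedy routing. arXiv:2403.15307.
12. P. Lenzner, P. Machaira. Greedy routing reachability games. arXiv:2601.23126.
13. C. Hirsch. From heavy-tailed Boolean models to scale-free Gilbert graphs. arXiv:1411.6824.
14. P. Gracar, A. Grauer, P. Mörters. Chemical distance in geometric random graphs with long edges and scale-free degree distribution. arXiv:2108.11252.
15. E. Jacob, P. Mörters. Robustness of scale-free spatial networks. *Ann. Probab.* 45 (2017).
16. F. Aurenhammer, H. Edelsbrunner. An optimal algorithm for constructing the weighted Voronoi diagram in the plane. *Pattern Recognit.* 17 (1984).
17. A. Rényi. Théorie des éléments saillants d'une suite d'observations. *Ann. Fac. Sci. Univ. Clermont-Ferrand* 8 (1962).
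18. M. D. Penrose, A. R. Wade. Random minimal directed spanning trees and Dickman-type distributions. *Adv. Appl. Probab.* 36 (2004).
19. G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press (2017).
20. A. D. Barbour, P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95 (1984).
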